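# The Last Iterate of Any-stepsize Gradient Descent under Fenchel–Young Losses: A Curvature Dichotomy and Optimal Sample-size-free Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao, Sakaue, and Takezawa proved that on linearly separable data, gradient descent (GD) with any constant stepsize drives a Fenchel–Young loss below any tolerance. Their theorem controls the best iterate, and its iteration count grows with the sample size $n$. We determine exactly which losses admit such a guarantee for the last iterate, and we find the optimal rate that is free of $n$. The deciding quantity is the boundary curvature $c=\phi''(0+)$ of the potential generating the loss. If $c=\infty$, GD becomes monotone for every stepsize $\eta$ after a time independent of $n$, and we determine its worst-case risk up to universal constants. For the $q$-entmax loss with $1<q<2$, this transition time is $\Theta(\eta^{1/(2-q)})$. If $c<\infty$ and $\eta>4c$, loss spikes of fixed height can occur arbitrarily late, even with sample size and margin fixed. In particular, the Rényi $2$-loss has no uniform last-iterate guarantee at any stepsize.

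## 1 Introduction

Gradient descent with constant stepsize $\eta>0$ is the basic algorithm for minimizing a training risk $L$:
$$\mathbf w_{t+1}=\mathbf w_t-\eta\nabla L(\mathbf w_t),\qquad \mathbf w_0=\mathbf 0.\tag{GD}$$
When $\eta$ is small relative to the smoothness of $L$, every step lowers the risk, so the last iterate is also the best one. Neural networks are often trained at the *edge of stability* [4], where the risk oscillates and these two iterates can be very different.

Linear classification of separable data is a standard model of this regime. Wu et al. [15] showed that under *self-bounding* losses, such as the logistic loss, the oscillations eventually stop. Bao, Sakaue, and Takezawa [1] dispensed with self-boundedness and treated Fenchel–Young losses $\ell(z)=\phi^*(-z)$. For $n$ points with margin $\gamma$, their main result [1, Theorem 5] states that for small $\varepsilon$,
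$$T>\frac{n}{C_\phi\gamma^2}\Big(\frac{4\sqrt{\rho(\gamma^2\eta T)}}{\eta}+1\Big)\varepsilon^{-\alpha}\quad\Longrightarrow\quad\min_{t\in[T]}L(\mathbf w_t)\le\varepsilon.\tag{1}$$
Here $\rho(\lambda)=\min_z\{\lambda\ell(z)+z^2\}$, and $\alpha,C_\phi$ depend on the potential $\phi$.

The bound (1) leaves open whether the risk stays small once it has become small. The informal Theorem 1 of [1] is phrased for $\mathbf w_T$, but the formal statement and its proof concern the minimum over $t$. The bound also degrades with $n$ and has no accompanying lower bound. We address all three points.

**Theorem 1 (Informal version of Theorems 4, 5, and 7).** *Run (GD) on separable data under a Fenchel–Young loss, and let $c=\phi''(0+)$.*

- *If $c=\infty$, then for every stepsize, after a time independent of sample size and dimension, the worst-case value of $L(\mathbf w_T)$ is within universal constant factors of*
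$$\frac{\rho(\gamma^2\eta T)+\eta^2}{\gamma^2\eta T}.$$
- *If $c<\infty$ and $\eta>4c$, there is no bound in terms of $(n,\gamma,\eta,\varepsilon)$ on the time after which $L(\mathbf w_T)\le\varepsilon$.*

Thus self-boundedness is not necessary for uniform stabilization, and separation margin, the property emphasized in [1], is not sufficient. The $1.5$-entmax and sparsemax losses both have separation margin and both fail to be self-bounding, yet they fall on opposite sides of the dichotomy.

Section 3 gives the formal statements, and Section 3.1 outlines their proofs. Section 4 applies them to specific losses. Complete proofs are in the appendices.

### 1.1 Related work

Convergence of separable logistic regression with any stepsize was shown by Wu, Braverman, and Lee [16]. Wu et al. [15] introduced the split optimization technique, which we use throughout. It bounds the *time-averaged* risk by the quantity in Theorem 1. For the logistic loss, an $n$-free last-iterate bound can also be read off their Theorem 1. Their last-iterate result for general losses needs self-boundedness and a transition time that grows with $n$.

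Later work sharpens the logistic case. The transition time has been analyzed in the plane [5], in higher dimension [6, 14], and for multiclass data [8], where it is at most linear in $\eta$ once $\eta\ge n/2$. Tyurin [13] relates large stepsizes to the perceptron. These results do not cover losses with separation margin.

Shamir [12] and Schliserman and Koren [11] obtained small-stepsize lower bounds from data containing a rare point, an idea we borrow. The bound of [11] concerns the population risk of one tailored loss in each tail class. Ours concerns the training risk of every Fenchel–Young loss at every stepsize. Nearly antipodal points, which drive our loss spikes, are used to produce oscillations in [15].

Our upper bound also uses the fact that the gradient norm does not increase along GD when a convex function's Hessian is suitably bounded in terms of its gradient. This principle appears in the work of Li et al. [7] on generalized smoothness.

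### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$. The norm is Euclidean, and $w^{(j)}$ is the $j$-th coordinate of $\mathbf w$. The relation $f\asymp h$ means that $f/h$ lies between two positive constants. Datasets may contain repeated points, so a dataset can be specified by points with rational weights.

## 2 Preliminary on Fenchel–Young losses

We work with the binary Fenchel–Young losses [2] considered in [1].

**Assumption 1.** *The potential $\phi:[0,1]\to\mathbb R$ is continuous, with $\phi(0)=0$ and $\phi(\mu)=\phi(1-\mu)$. On $(0,1)$ it is twice continuously differentiable with $\phi''>0$. The loss is*
$$\ell(z)=\phi^*(-z)=\max_{\mu\in[0,1]}\{-z\mu-\phi(\mu)\}.$$

Continuity at the endpoints is implicit in [1] and ensures $\ell(+\infty)=0$. We use two standard consequences of Danskin's theorem and the inverse function theorem.

- The loss is convex and $C^1$, and $\ell(z)\ge\max\{0,-z\}$. Its *slope* $g=-\ell'$ is the maximizing $\mu$. It is nonincreasing, takes values in $[0,1]$, and satisfies $g(z)+g(-z)=1$.
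- Let $m=-\phi'(0+)\in(0,\infty]$. On $(-m,m)$ we have $\ell>0$, $\phi'(g(z))=-z$, and $\ell''(z)=1/\phi''(g(z))$. A finite $m$ is called the *separation margin*. In that case $\ell=g=0$ on $[m,\infty)$ and $g=1$ on $(-\infty,-m]$, and we set $\ell''=0$ on both half-lines.

The definition of $\rho$ gives $\rho(\lambda)\le\min\{\ell(0)\lambda,m^2\}$, and $\rho(\lambda)/\lambda\to0$ as $\lambda\to\infty$.

**Definition 2.** The *boundary curvature* of $\phi$ is
$$c_\phi=\limsup_{\mu\downarrow0}\frac{\phi'(\mu)+m}{\mu}\in[0,\infty].$$
We call $\phi$ *regular* if $\phi''(0+)$ exists in $[0,\infty]$.

For regular $\phi$, integration gives $c_\phi=\phi''(0+)$. If $m=\infty$, then $c_\phi=\infty$. If $m<\infty$, the substitution $\mu=g(m-v)$ gives
$$\liminf_{v\downarrow0}\frac{g(m-v)}{v}=\frac1{c_\phi}.\tag{2}$$

**Definition 3.** A *smoothness profile* of $\phi$ is a concave nondecreasing function $\beta:[0,\infty)\to[0,\infty)$ with $\beta\ge1/\phi''$ on $(0,1)$.

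A regular $\phi$ with $c_\phi>0$ has a profile with $\beta(0+)=1/c_\phi$. Indeed, $1/\phi''$ is then bounded, so for each $A>1/c_\phi$ it has a majorant $A+A'\mu$ with $A'\ge0$. The infimum of these majorants is the required profile.

## 3 Last-iterate convergence of large stepsize GD under Fenchel–Young losses

**Assumption 2.** *The signed examples $\mathbf z_i=y_i\mathbf x_i\in\mathbb R^d$, $i\in[n]$, satisfy $\|\mathbf z_i\|\le1$ and $\langle\mathbf w_*,\mathbf z_i\rangle\ge\gamma>0$ for some unit vector $\mathbf w_*$.*

We say that such a dataset has margin $\gamma$. Assumptions 1 and 2 are in force from now on, and (GD) is applied to
$$L(\mathbf w)=\frac1n\sum_{i\in[n]}\ell(\langle\mathbf w,\mathbf z_i\rangle).$$
Let $R_T(\eta,\gamma)$ be the supremum of $L(\mathbf w_T)$ over datasets with margin $\gamma$, of any size and dimension. For a horizon $T\ge1$, write
$$\lambda=\gamma^2\eta T,\qquad B=\rho(\lambda)+\eta^2.$$

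**Theorem 4 (Main result).** *Let $\beta$ be a smoothness profile, let $\eta>0$, and suppose that*
$$\theta:=1-\frac\eta2\,\beta\Big(\frac{6\sqrt B}{\gamma\lambda}\Big)>0.\tag{3}$$

*(i) The risk $L(\mathbf w_t)$ is nonincreasing for $t\ge T/2$, and $L(\mathbf w_T)\le2B/\lambda$.*

*(ii) Suppose also that $g(z)\ge C\ell(z)^\alpha$ for all $z\ge0$, where $C>0$ and $\alpha>1/2$. If $n\le\lambda/(24\sqrt B)$, then*
$$L(\mathbf w_T)\le\left(\frac{4\,n^{2(1-\alpha)_+}}{(2\alpha-1)\,\theta\,C^2\lambda}\right)^{1/(2\alpha-1)}.$$

Condition (3) involves neither $n$ nor $d$. For regular $\phi$ it holds for all large $T$ whenever $\eta<2c_\phi$, because $\sqrt B/\lambda\to0$.

The inequality $g\ge C\ell^\alpha$ is the one from which (1) is derived, so $\alpha$ has the same meaning in both results. For example, take a regular potential with $c_\phi=\infty$, separation margin, and $1/2<\alpha<1$. With $\eta$ and $\gamma$ fixed, Theorem 4 replaces the best-iterate count $O(n\varepsilon^{-\alpha})$ by the last-iterate count
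$$O\big(\min\{\varepsilon^{-1},\ n+n^{2-2\alpha}\varepsilon^{-(2\alpha-1)}\}\big).$$

The rate in part (i) cannot be improved for any loss, even for the best iterate.

**Theorem 5 (Lower bound).** *For every $\phi$, every $\eta>0$, every $\gamma\le1/4$, and every $T\ge\gamma^{-4}$, some dataset in $\mathbb R^3$ with margin $\gamma$ has*
$$\min_{t\in[T]}L(\mathbf w_t)\ge10^{-5}B/\lambda.$$

**Corollary 6.** *Let $\phi''(0+)=\infty$, $\eta>0$, and $\gamma\le1/4$. For all $T$ beyond a threshold depending only on $(\phi,\eta,\gamma)$,*
$$10^{-5}\,\frac{\rho(\gamma^2\eta T)+\eta^2}{\gamma^2\eta T}\le R_T(\eta,\gamma)\le2\,\frac{\rho(\gamma^2\eta T)+\eta^2}{\gamma^2\eta T}.$$

Next we show that the curvature condition is necessary.

**Theorem 7 (Dichotomy).** *We have $\lim_{T\to\infty}R_T(\eta,\gamma)=0$ for all $\eta$ and $\gamma$ if and only if $c_\phi=\infty$. More precisely:*

*(i) If $c_\phi=\infty$, then $R_T(\eta,\gamma)\to0$ for all $\eta$ and $\gamma$.*

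*(ii) If $c_\phi<\infty$ and $\eta$ is sufficiently large, there is $\gamma>0$ such that, for infinitely many $T$, the iterate $\mathbf w_T$ misclassifies two points of some five-point dataset in $\mathbb R^2$ with margin $\gamma$.*

*(iii) Let $\phi$ be regular. If $\eta<2c_\phi$, then $R_T(\eta,\gamma)\to0$ for every $\gamma$. If $\eta>4c_\phi$, there are $n,\gamma,\varepsilon_0>0$ such that, for infinitely many $T$, some $n$-point dataset in $\mathbb R^2$ with margin $\gamma$ has $L(\mathbf w_T)\ge\varepsilon_0$.*

Finally, we examine the waiting time imposed by (3). The *transition time* $\tau(\eta,\gamma)$ is the supremum, over datasets with margin $\gamma$, of the first time from which the risk is nonincreasing. We say that $\phi$ has *index* $q$ if $\phi''(\mu)\asymp\mu^{q-2}$ on $(0,1/2]$.

**Theorem 8 (Transition time).** *Let $\phi$ have index $q\in(1,2)$, and fix $\gamma\le1/256$. As $\eta\to\infty$,*
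$$\tau(\eta,\gamma)=\Theta\big(\eta^{1/(2-q)}\big).$$
*Moreover, GD can misclassify a quarter of the data at a time of this order.*

### 3.1 Proof outline

Let $G(\mathbf w)=\frac1n\sum_ig(\langle\mathbf w,\mathbf z_i\rangle)$. Assumption 2 gives
$$\gamma G(\mathbf w)\le\langle-\nabla L(\mathbf w),\mathbf w_*\rangle\le\|\nabla L(\mathbf w)\|\le G(\mathbf w)\le1.\tag{4}$$
As in [1, 15], the perceptron argument [9] finds an iterate at which $G$ is small. The proof of (1) then passes from $G$ to $L$ through a single data point, which costs the factor $n$. We pass from $G$ to the Hessian instead. Jensen's inequality gives $\nabla^2L\preceq\beta(G)I$, with no dependence on $n$. By (4), a small gradient therefore implies small curvature, which keeps the gradient small. From then on GD is monotone.

For Theorem 5, we add a rare point whose margin falls as the margins of the other points rise. Its weight is too small for GD to correct it within $T$ steps.

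The loss spikes come from two nearly antipodal points whose margins are both close to $m$. If one margin falls short of $m$ by $v$, the next step lowers the other by about $\eta g(m-v)/2$. When $g(m-v)/v$ exceeds $4/\eta$, this exchange amplifies the shortfall. For $\eta>4c_\phi$ it does so at arbitrarily small scales, so a tiny asymmetry causes an arbitrarily late spike. For index $q\in(1,2)$, amplification starts at $v\asymp\eta^{-(q-1)/(2-q)}$. A rare point can move the pair by this much per step over a distance of order $\eta$, which delays the spike for order $\eta^{1/(2-q)}$ steps.

## 4 Examples of loss functions

Table 1 applies the results to the potentials tabulated in [1]. All of them are regular. The calculations are in Appendix G.

**Table 1.** Steps needed for risk $\varepsilon$ with $\eta$ and $\gamma\le1/256$ fixed. The last column gives the growth of $\tau$ in $\eta$. "None" means that no bound exists for suitable fixed $n$ and sufficiently small $\gamma$.

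| Potential | $c_\phi$ | Best iterate, fixed $n$, as listed in [1] | Last iterate, fixed $n$ | Last iterate, all $n$ | $\tau$ |
|---|---|---|---|---|---|
| Shannon | $\infty$ | $\tilde O(\varepsilon^{-1})$ | $O(\varepsilon^{-1})$ | $\Theta(\varepsilon^{-1}\ln^2\frac1\varepsilon)$ | $O(\eta)$ |
| Semi-circle | $\infty$ | $O(\varepsilon^{-4})$ | $O(\varepsilon^{-3})$ | $\Theta(\varepsilon^{-3})$ | $O(\eta)$ |
| Tsallis, Rényi, $0<q<1$ | $\infty$ | $O(\varepsilon^{-2/q})$ | $O(\varepsilon^{1-2/q})$ | $\Theta(\varepsilon^{1-2/q})$ | $O(\eta)$ |
| Tsallis, Rényi, $1<q<2$ | $\infty$ | $O(\varepsilon^{-1/q})$ | $O(\varepsilon^{1-2/q})$ | $\Theta(\varepsilon^{-1})$ | $\Theta(\eta^{1/(2-q)})$ |
| Tsallis, $q=2$ | $4$ | $O(\varepsilon^{-1/2})$ | none if $\eta>16$ | none if $\eta>16$ | – |
| Tsallis, $q>2$ | $q$ | $O(\varepsilon^{-1/2})$ | none if $\eta>4q$ | none if $\eta>4q$ | – |
| Rényi, $q=2$ | $0$ | $O(\varepsilon^{-1/3})$ | none for any $\eta$ | none for any $\eta$ | – |

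**Shannon entropy.** The potential $\mu\ln\mu+(1-\mu)\ln(1-\mu)$ gives the logistic loss and has index $1$. Since $\rho(\lambda)\asymp\ln^2\lambda$ for large $\lambda$, the squared logarithm in the bound of [15] is unavoidable when $n$ is unrestricted.

**Semi-circle entropy.** The potential $-2\sqrt{\mu(1-\mu)}$ has index $1/2$. Taking $\eta$ proportional to $T$ in Theorem 4(ii) gives $L(\mathbf w_T)=O(T^{-2/3})$ once $T$ exceeds a constant multiple of $n$.

**Tsallis entropy.** The potential $(\mu^q+(1-\mu)^q-1)/(q-1)$ gives the $q$-entmax loss [10] and has index $q$ for $q<2$. The transition time is $\Theta(\eta^2)$ at $q=1.5$. Its exponent diverges as $q\uparrow2$, and at $q=2$ (sparsemax) the guarantee is lost for $\eta>16$.

**Rényi entropy.** The potential $\ln(\mu^q+(1-\mu)^q)/(q-1)$ also has index $q$ for $q<2$. At $q=2$ its boundary curvature is zero. The loss with the fastest best-iterate rate in [1] therefore admits arbitrarily late spikes, however small the stepsize.

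## 5 Discussion and open problems

**Comparison with Bao et al. [1].** Theorem 7 is consistent with (1). When $m<\infty$, Lemma 10 gives $\sum_tL(\mathbf w_t)\le(m^2+\eta^2)/(\gamma^2\eta)$. Hence the risk tends to zero on each dataset, and the number of spikes of a given height is bounded. What cannot be bounded is the time at which they occur. For $c_\phi<\infty$, we show that the minimum in (1) cannot be removed, but we do not improve its fixed-$n$ rate.

**Comparison with Wu et al. [15].** For self-bounding losses without an exponential tail, their transition-time bound is at least of order $\eta(\eta+n)$. For index $q<1$, this restricts the stepsize to $O(\sqrt T)$ and yields at best the rate $T^{-3q/(4-2q)}$. Our transition time is $O(\eta)$, which permits $\eta\asymp T$ and improves the rate to $T^{-2q/(2-q)}$ for fixed $n$ and $\gamma$.

**Dependency on $n$.** Bao et al. conjecture that additional assumptions on the data would remove the factor $n$ from (1). Theorem 5 shows that some such assumption is needed when $\alpha<1$. Without one, the best iterate requires order $1/\varepsilon$ steps.

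**The multiclass case.** Appendix F extends Theorem 4(i) to multiclass Tsallis losses with $0<q<2$, which include softmax and $1.5$-entmax.

**Remaining gaps.** For $0<c_\phi<\infty$, we do not know what happens when $2c_\phi\le\eta\le4c_\phi$. Theorem 8 is tight in $\eta$, but we have not determined the dependence of the transition time on $\gamma$.

## A Technical lemmas

The first two lemmas restate the split optimization argument of [15] with the constants we need.

**Lemma 9.** *Let $\mathbf u=\mathbf v+r\mathbf w_*$ with $\mathbf v\in\mathbb R^d$ and $r\ge0$. Then*
$$\|\mathbf w_{k+1}-\mathbf u\|^2\le\|\mathbf w_k-\mathbf u\|^2+2\eta[L(\mathbf v)-L(\mathbf w_k)]-\eta G(\mathbf w_k)[2\gamma r-\eta G(\mathbf w_k)].$$

*Proof.* The squared distance changes by
$$2\eta\langle\nabla L(\mathbf w_k),\mathbf v-\mathbf w_k\rangle+2\eta r\langle\nabla L(\mathbf w_k),\mathbf w_*\rangle+\eta^2\|\nabla L(\mathbf w_k)\|^2.$$
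Bound the first term by convexity and the other two by (4). ∎

**Lemma 10.** *We have $\sum_{k<T}L(\mathbf w_k)\le TB/\lambda$ and $\sum_{k<T}G(\mathbf w_k)\le3T\sqrt B/\lambda$.*

*Proof.* Let $M$ minimize $\lambda\ell(z)+z^2$. Then $\lambda g(M)=2M$, which forces $M>0$. Apply Lemma 9 with $\mathbf v=(M/\gamma)\mathbf w_*$ and $r=\eta/(2\gamma)$. Since $G\le1$ and $L(\mathbf v)\le\ell(M)$, summation gives
$$\|\mathbf w_T-\mathbf u\|^2+2\eta\sum_{k<T}L(\mathbf w_k)\le\|\mathbf u\|^2+2\eta T\ell(M)=\frac{(M+\eta/2)^2+2\lambda\ell(M)}{\gamma^2}\le\frac{2B}{\gamma^2}.$$
This proves the first bound. It also bounds both $\|\mathbf u\|$ and $\|\mathbf w_T-\mathbf u\|$ by $\sqrt{2B}/\gamma$. By (4),
$$\gamma\eta\sum_{k<T}G(\mathbf w_k)\le\langle\mathbf w_T,\mathbf w_*\rangle\le2\sqrt{2B}/\gamma,$$
which proves the second bound. ∎

**Lemma 11.** *Let $\beta$ be a smoothness profile, and let $\mu>0$ satisfy $\eta\beta(\mu)<2$. If $\|\nabla L(\mathbf w_t)\|\le\gamma\mu$, then $\|\nabla L(\mathbf w_{t+1})\|\le\gamma\mu$ and*
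$$L(\mathbf w_{t+1})\le L(\mathbf w_t)-\eta\big(1-\tfrac\eta2\beta(\mu)\big)\|\nabla L(\mathbf w_t)\|^2.$$

*Proof.* Let $H(\mathbf w)=\frac1n\sum_i\ell''(\langle\mathbf w,\mathbf z_i\rangle)\mathbf z_i\mathbf z_i^\top$. Since $\ell''\le\beta\circ g$, Jensen's inequality gives $0\preceq H(\mathbf w)\preceq\beta(G(\mathbf w))I$.

Put $\mathbf w(s)=\mathbf w_t-s\eta\nabla L(\mathbf w_t)$. The function $\ell'$ is Lipschitz and has derivative $\ell''$ except possibly at $\pm m$. Hence, for $s>0$,
$$\nabla L(\mathbf w(s))=(I-s\eta H_s)\nabla L(\mathbf w_t),\qquad H_s=\frac1s\int_0^sH(\mathbf w(s'))\,ds'.\tag{5}$$
A concave function is continuous on $(0,\infty)$, so we can choose $\mu'>\mu$ with $\eta\beta(\mu')<2$. Let $[0,s_1]\subseteq[0,1]$ be the largest such interval on which $G(\mathbf w(s))\le\mu'$. By (4), $G(\mathbf w_t)\le\mu$, so $s_1>0$.

For $0<s\le s_1$ we have $0\preceq s\eta H_s\preceq2I$. Then (5) gives $\|\nabla L(\mathbf w(s))\|\le\gamma\mu$, and (4) gives $G(\mathbf w(s))\le\mu<\mu'$. Continuity forces $s_1=1$, which proves the first claim.

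It follows that $H_s\preceq\beta(\mu)I$ for all $s\in(0,1]$. By (5),
$$L(\mathbf w_{t+1})-L(\mathbf w_t)\le-\eta\|\nabla L(\mathbf w_t)\|^2\int_0^1(1-s\eta\beta(\mu))\,ds,$$
which is the second claim. ∎

The last lemma concerns a pair of points with margins $m-h\pm x$. The smaller margin is $m-v$, where $v=h+|x|$. For $\sigma\in(0,1]$, call the state $(h,x)$ *$\sigma$-primed* if
$$x\ne0\qquad\text{and}\qquad-\sigma|x|/4\le h\le|x|.$$
In a primed state, the larger margin is at least $m$, and $v\ge3|x|/4$.

**Lemma 12 (Amplification).** *Let $(h,x)$ be $\sigma$-primed, and suppose that $J,h',x'$ satisfy*
$$J\ge(2+2\sigma)v,\qquad|x'|\ge J-|x|,\qquad-\sigma^2J/16\le h'-h\le\sigma|x|.$$
*Then $(h',x')$ is $\sigma$-primed and $|x'|\ge(1+\sigma)|x|$.*

*Proof.* We have $J\ge(2+2\sigma)(1-\sigma/4)|x|\ge(2+\sigma)|x|$. Therefore $|x'|\ge(1+\sigma)|x|$ and $|x'|\ge J/2$. It follows that $h'\le(1+\sigma)|x|\le|x'|$ and
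$$-h'\le\frac{\sigma|x|}4+\frac{\sigma^2J}{16}\le\frac{\sigma|x'|}4\Big(\frac1{1+\sigma}+\frac\sigma2\Big)\le\frac{\sigma|x'|}4.\qquad∎$$

## B Proof of Theorem 4

Put $\mu=6\sqrt B/(\gamma\lambda)$ and $L_k=L(\mathbf w_k)$. At least $T/2$ indices lie in $[0,T/2]$, so Lemma 10 gives $s\le T/2$ with
$$\|\nabla L(\mathbf w_s)\|\le G(\mathbf w_s)\le6\sqrt B/\lambda=\gamma\mu.$$
By (3), Lemma 11 applies at every $k\ge s$. Together with (4), it yields
$$L_{k+1}\le L_k-\theta\eta\gamma^2G(\mathbf w_k)^2\qquad(k\ge s).\tag{6}$$
Thus the risk is nonincreasing from time $s$, and
$$\frac T2L_T\le\sum_{k=s}^{T-1}L_k\le\frac{TB}\lambda.$$
This proves (i).

For (ii), we use the standard recursion associated with a Łojasiewicz inequality (cf. [3]). We may assume $L_T>0$. Whenever some margin is negative, $G\ge1/(2n)$. By Lemma 10, this happens at no more than $6nT\sqrt B/\lambda\le T/4$ times before $T$. Hence all margins are nonnegative for at least $T/4$ indices $k\in[s,T)$.

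At each such index,
$$G(\mathbf w_k)\ge\frac Cn\sum_i\ell(\langle\mathbf w_k,\mathbf z_i\rangle)^\alpha\ge Cn^{-(1-\alpha)_+}L_k^\alpha,$$
by Jensen's inequality if $\alpha\ge1$ and by subadditivity of $u\mapsto u^\alpha$ otherwise. Convexity of $u\mapsto u^{1-2\alpha}$ and (6) give
$$L_{k+1}^{1-2\alpha}\ge L_k^{1-2\alpha}+(2\alpha-1)\theta\eta\gamma^2C^2n^{-2(1-\alpha)_+}.$$
At the other indices in $[s,T)$, the quantity $L_k^{1-2\alpha}$ does not decrease. Summation proves (ii). ∎

## C Proof of Theorem 5

In this and the next two appendices, datasets are given by their signed examples, and $x_t,y_t$ denote scalars.

Let $b=\sqrt2\gamma$. For $a^2\le7/8$ and rational $p\in(0,1)$, take the points
$$(b,a,0),\qquad(b,-a,0),\qquad(-b,0,2b)$$
with weights $2(1-p)/3$, $(1-p)/3$, and $p$. Their norms are at most one, and $\mathbf w_*=(1,0,1)/\sqrt2$ gives margin $\gamma$.

Set $y_t=bw_t^{(1)}$, $x_t=aw_t^{(2)}$, and $r_t=2bw_t^{(3)}$. The three margins are $y_t+x_t$, $y_t-x_t$, and $r_t-y_t$. If $g_1,g_2,g_3$ are their slopes at time $t$, then
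$$\begin{aligned}x_{t+1}&=x_t+\tfrac13\eta a^2(1-p)(2g_1-g_2),\\y_{t+1}&=y_t+2\gamma^2\eta\big[\tfrac13(1-p)(2g_1+g_2)-pg_3\big],\\r_{t+1}&=r_t+8\gamma^2\eta pg_3.\end{aligned}$$
In particular, $r_t\le8p\lambda$ for $t\le T$. Let $M>0$ be the minimizer defining $\rho(\lambda)$, so that $g(M)=2M/\lambda$.

**Case 1: $\eta^2\le256\rho(\lambda)$.** Take $a=0$ and $p=\omega g(M)$, where $\omega\in[1/33,1/32]$ makes $p$ rational. Then $r_t\le16\omega M\le M/2$. Using $1-p\ge\omega$, the tangent of $\ell$ at $M$, and $\ell(z)\ge-z$, we obtain
$$\begin{aligned}L(\mathbf w_t)&\ge\omega[\ell(M)-g(M)(y_t-M)]+p(y_t-r_t)\\&=\omega\ell(M)+p(M-r_t)\\&\ge\omega\rho(\lambda)/\lambda.\end{aligned}$$
Since $B\le257\rho(\lambda)$, this is at least $10^{-5}B/\lambda$.

**Case 2: $\eta^2>256\rho(\lambda)$.** Now $M<\eta/16$ and $B\le2\eta^2$. Choose a rational $p\in[\eta/(700\lambda),\eta/(640\lambda)]$. Since $\lambda\ge\eta$, we have $p\le1/640$. Set $a^2=3/(4(1-p))$, so that
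$$x_{t+1}=x_t+\tfrac\eta4(2g_1-g_2).$$
Let $(\bar x_t)_{t\ge1}$ be the sequence of period three beginning $\eta/8,-\eta/8,3\eta/8$. It obeys this recursion with $(g_1,g_2)=(0,1)$ when $\bar x_t>0$, and with $(1,0)$ when $\bar x_t<0$.

Let $N$ be the first time at which $y_N>\eta/32$, with $N=\infty$ if there is none. We claim that for $1\le t<N$,
$$y_t\ge t\gamma^2\eta/4,\qquad|x_t-\bar x_t|\le(t-1)\tfrac{3\eta}4g(M).\tag{7}$$
This holds at $t=1$, because all slopes at time zero equal $1/2$. Suppose it holds at some $t<N$. The first inequality gives $t\le1/(8\gamma^2)$, and the second then gives
$$|x_t-\bar x_t|\le\frac{3M}{16\gamma^4T}\le\frac\eta{32}.$$
So $x_t$ has the sign of $\bar x_t$. One of the margins $y_t\pm x_t$ is at least $\eta/16$, and the other is at most $-\eta/16$. As $M<\eta/16$, each of $g_1,g_2$ is within $g(M)$ of the value used by $\bar x_t$. The error therefore grows by at most $3\eta g(M)/4$. Also, $y_t$ increases by at least $2\gamma^2\eta[(1-p)/6-p]\ge\gamma^2\eta/4$. This proves (7).

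For $1\le t<N$, the negative margin just found gives
$$L(\mathbf w_t)\ge\frac{1-p}3\cdot\frac\eta{16}\ge\frac{\eta^2}{64\lambda}.$$
For $N\le t\le T$, we have $y_t\ge\eta/32-2p\lambda$, so $y_t-r_t\ge\eta/32-10p\lambda\ge\eta/64$. The third point gives
$$L(\mathbf w_t)\ge\frac{p\eta}{64}\ge\frac{\eta^2}{44800\lambda}.$$
Both bounds are at least $10^{-5}B/\lambda$. ∎

Corollary 6 follows from Theorems 4(i) and 5, using a profile with $\beta(0+)=0$.

## D Proof of Theorem 7

### D.1 Convergence

The first assertion of (iii) follows from Theorem 4(i), since $B/\lambda\to0$. Part (i) needs a separate argument, because a potential that is not regular may have no suitable profile.

Assume $c_\phi=\infty$. There are arbitrarily small $r>0$ for which some $z_0<m$ satisfies
$$g(z_0-r)<\gamma r/\eta.$$
For $m=\infty$ this follows from $g(+\infty)=0$. For $m<\infty$ it follows from (2) and continuity of $g$. Fix such $r,z_0$, and choose $\delta\in(0,r]$ with
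$$g(z_0-r)+\delta/\ell(z_0)\le\gamma r/\eta.$$
If $L(\mathbf w_s)\le\delta$, at most a fraction $\delta/\ell(z_0)$ of the margins at $\mathbf w_s$ lie below $z_0$. Hence $G\le\gamma r/\eta$ on the closed ball of radius $r$ about $\mathbf w_s$.

We claim that once the risk is at most $\delta$, it never exceeds $2r$ again. Consider a later time $t$ with $L(\mathbf w_t)>\delta$, and let $s<t$ be the last time with $L(\mathbf w_s)\le\delta$. Then $L(\mathbf w_k)\ge L(\mathbf w_s)$ for $s\le k\le t$.

Put $\mathbf u=\mathbf w_s+(r/2)\mathbf w_*$. If $s\le k<t$ and $\|\mathbf w_k-\mathbf u\|\le r/2$, then $\mathbf w_k$ lies in the ball above. Lemma 9, with $\mathbf v=\mathbf w_s$ and shift $r/2$, gives $\|\mathbf w_{k+1}-\mathbf u\|\le r/2$. By induction, $\|\mathbf w_t-\mathbf w_s\|\le r$. Since $L$ is $1$-Lipschitz, $L(\mathbf w_t)\le\delta+r\le2r$, as claimed.

By Lemma 10, the risk reaches $\delta$ before time $T$ whenever $B/\lambda\le\delta$. Thus $\limsup_TR_T(\eta,\gamma)\le2r$ for arbitrarily small $r$, which proves (i).

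### D.2 A family of planar datasets

Assume $c_\phi<\infty$, so that $m<\infty$. Let $j\ge2$ be an integer and $p=1/(2j+1)$. Let $\sigma\in(0,1]$, $v_0\in(0,m]$, and $3/4\le a_0<a_1<1$ satisfy
$$\eta a_0^2(\tfrac12-p)\,g(m-v)\ge(2+2\sigma)v\qquad(0<v\le v_0).\tag{8}$$
These parameters will be chosen in Section D.3. Put $b_0=\min\{\sigma/12,\sqrt{1-a_1^2}\}$.

For $a\in[a_0,a_1]$, $b\in(0,b_0]$, $k\in\{1,2\}$, and $|\xi|\le1/2$, take $j$ copies of each point of the *pair* $(b,\pm a)$, and one copy of $(kb,\xi a)$. This dataset has $2j+1$ points and margin $b$, whatever the value of $\xi$.

With $y_t=bw_t^{(1)}$ and $x_t=aw_t^{(2)}$, GD becomes
$$\begin{aligned}x_{t+1}&=x_t+\eta a^2\big[\tfrac{1-p}2(g(y_t+x_t)-g(y_t-x_t))+p\xi\,g(ky_t+\xi x_t)\big],\\y_{t+1}&=y_t+\eta b^2\big[\tfrac{1-p}2(g(y_t+x_t)+g(y_t-x_t))+pk\,g(ky_t+\xi x_t)\big].\end{aligned}\tag{9}$$
In particular, $y_t\ge0$. Write $h_t=m-y_t$ and $v_t=h_t+|x_t|$.

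**Step 1: a primed state produces a spike.** Suppose $(h_t,x_t)$ is $\sigma$-primed and $v_t\le v_0$. The pair has slopes $0$ and $g_t:=g(m-v_t)$. The remaining point has margin at least $y_t-|x_t|$, so its slope is at most $g_t$.

Let $J=\eta a^2(\frac12-p)g_t$, and note that $J\ge\eta g_t/8$. By (9),
$$|x_{t+1}|\ge J-|x_t|,\qquad0\le h_t-h_{t+1}\le\eta b^2g_t\le8b^2J\le\sigma^2J/16.$$
Together with (8), these are the hypotheses of Lemma 12. So the state stays primed and $|x_t|$ grows geometrically for as long as $v_t\le v_0$. Since $v_t\ge3|x_t|/4$, eventually $v_t>v_0$. At that time $j$ points have margin below $m-v_0$, and
$$L(\mathbf w_t)\ge\varepsilon_0:=\tfrac25\ell(m-v_0)>0.$$

**Step 2: delaying the spike.** Suppose we can fix $a,b,k$ and $N\ge1$ so that:

- (A) For $\xi=0$, we have $v_t<v_0$ at all times $t\ge N$.
- (B) For all sufficiently small $\xi>0$, the state is $\sigma$-primed at some time $t\ge N$.

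By (B) and Step 1, there is a first time $t(\xi)\ge N$ at which $v_t>v_0$. Each $v_t$ is continuous in $\xi$, so (A) implies $t(\xi)\to\infty$ as $\xi\downarrow0$. It therefore suffices to establish (A) and (B).

**Step 3: the perturbation does not cancel.** For $\xi=0$, we have $x_t=0$ and $y_t=\bar y_t$, where
$$\bar y_{t+1}=\bar y_t+\eta b^2[(1-p)g(\bar y_t)+pk\,g(k\bar y_t)],\qquad\bar y_0=0.$$
This sequence does not depend on $a$. Suppose $\bar y_t<m$ for all $t<N$. Then $g$ is $C^1$ near these values. By (9), the limits $D_t=\lim_{\xi\to0}x_t/\xi$ exist for $t\le N$ and satisfy
$$D_{t+1}=[1-\eta a^2(1-p)\ell''(\bar y_t)]D_t+\eta a^2p\,g(k\bar y_t),\qquad D_0=0.$$
Thus $D_N/a^2$ is a polynomial in $a^2$ with constant term $\eta p\sum_{t<N}g(k\bar y_t)>0$. Once $b,k,N$ are chosen, we can and do fix $a\in[a_0,a_1]$ with $D_N\ne0$.

**Step 4: exact landing implies (A) and (B).** Suppose in addition that $k=1$ and $\bar y_N=m$. Then $\bar y_t=m$ for all $t\ge N$, which gives (A).

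For small $|\xi|$, all margins before time $N$ lie in $(-m,m)$, so $y_N$ is a $C^1$ function of $\xi$. It is even, because changing the sign of $\xi$ reflects the dataset. Hence $h_N=o(\xi)$, whereas $x_N=D_N\xi+o(\xi)$. The state at time $N$ is therefore primed for small $\xi>0$, which gives (B).

### D.3 Choice of the parameters

**Proof of (ii).** By (2) and continuity, $\inf_{0<v\le m}g(m-v)/v>0$. Take
$$j=2,\quad\sigma=1,\quad v_0=m,\quad[a_0,a_1]=[0.8,0.9],\quad k=1,\quad b=\sqrt{2m/\eta}.$$
For large $\eta$, both (8) and $b\le b_0$ hold. Moreover, $\bar y_1=\eta b^2/2=m$, so Step 4 applies with $N=1$. At time $t(\xi)$, two of the five points have negative margin.

**Proof of the second assertion of (iii).** Since $\eta>4c_\phi$, choose $\kappa<1/c_\phi$ with $\eta\kappa>4$. Choose $j$ large, $a_0<a_1$ close to one, and $\sigma$ small, so that
$$\eta a_0^2(\tfrac12-p)\kappa\ge2+2\sigma.$$
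By regularity, $\ell''(z)\to1/c_\phi$ as $z\uparrow m$. Choose $v_0\le m/2$ with $\ell''\ge\kappa$ on $[m-v_0,m)$. Then (8) holds.

*Case $c_\phi=0$.* Take $k=1$, so that $\bar y_{t+1}=\bar y_t+\eta b^2g(\bar y_t)$. For each $b\in(0,b_0]$, this sequence enters $[m,\infty)$ at a finite first time $N(b)$. Otherwise it would increase to $m$, and $g(m-v)/v\to\infty$ would force it to overshoot.

If $\bar y_{N(b)}>m$ for every $b$, then $N(b)$ would be locally constant, and hence constant on $(0,b_0]$. This contradicts $N(b)\ge m/(\eta b^2)$. So $\bar y_{N(b)}=m$ for some $b$, and Step 4 applies.

*Case $c_\phi>0$.* Now $\bar\beta=\sup\ell''$ is finite, and $g(m-v)\le\bar\beta v$ for $v\ge0$. Take $k=2$ and $b\le b_0$ with $4\eta b^2\bar\beta\le1$. Whenever $|x_t|<h_t$, all margins exceed $m-2h_t$, so all slopes are at most $2\bar\beta h_t$. By (9),
$$|x_t|<h_t\quad\Longrightarrow\quad0<h_{t+1}\le h_t.\tag{10}$$
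For $\xi=0$, it follows that $\bar y_t<m$ for all $t$, and the recursion forces $\bar y_t\uparrow m$. Choose $N$ with $m-\bar y_N<v_0/2$. This gives (A).

By Step 3, $0<|x_N|<h_N<v_0/2$ for small $\xi>0$. From time $N$, as long as $|x_t|<h_t$, both margins of the pair lie in $(m-v_0,m)$. The remaining point has margin at least $2m-3h_t\ge m$, so its slope is zero. Then (9) and $\ell''\ge\kappa$ give
$$|x_{t+1}|\ge(\eta a^2(1-p)\kappa-1)|x_t|\ge3|x_t|.$$
In view of (10), after finitely many steps $0<h_t\le|x_t|$. This is a primed state, so (B) holds. ∎

## E Proof of Theorem 8

**Proposition 13.** *Let $m<\infty$ and $\eta\ge25000m$. Let $Q\ge2$ be an integer such that*
$$g(m-v)\ge64v/\eta\qquad\text{whenever}\qquad\frac\eta{40000Q}\le v\le m.\tag{11}$$
*Then, on some dataset in $\mathbb R^4$ with margin $1/256$, an iterate $\mathbf w_t$ with $Q\le t\le2Q$ misclassifies at least a quarter of the points.*

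*Proof.* Let $N=32Q$, $n=3N+1\le97Q$, $s=\eta/n$, and $b=1/64$. Then $sN\ge\eta/4$ and $m/(sb)\le Q/4$. Define
$$\zeta=\frac{Q/2-m/(sb)}{Q-1/2}\in\Big[\frac14,\frac23\Big],\qquad\nu=sb\zeta,\qquad\xi=\frac{8b\zeta}N<1.$$
Note that $\nu\ge\eta/(25000Q)\ge m/Q$.

Take $N$ copies of each of the three points
$$\mathbf z_\pm=(b,\pm\tfrac12,0,0),\qquad\mathbf z_0=(0,\tfrac\xi2,\tfrac12,0),$$
and one copy of $\mathbf z_r=(-\zeta,0,-\frac12,\frac12)$. All norms are at most one, and $(1,0,1,3)/\sqrt{11}$ gives margin at least $1/256$.

Set $y_t=bw_t^{(1)}$, $x_t=w_t^{(2)}/2$, $h_t=m-y_t$, and $v_t=h_t+|x_t|$. The first step gives
$$\mathbf w_1=sN(b,\tfrac\xi4,\tfrac14,0)+\tfrac s2\mathbf z_r,\qquad x_1=\nu,\qquad y_1=m+(Q-1)\nu.$$

*The auxiliary points.* Call a time *normal* if $\mathbf z_0$ has slope $0$ and $\mathbf z_r$ has slope $1$. Let $1\le t\le2Q=N/16$, and suppose that times $1,\dots,t-1$ are normal. Then
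$$w_t^{(3)}=\frac{sN}4-\frac{s(t-1/2)}2\ge\frac{7sN}{32},\qquad w_t^{(4)}=\frac{s(t-1/2)}2\le\frac{sN}{32}.$$
If also $y_t\ge0$ and $x_t\ge-2m$, then
$$\langle\mathbf w_t,\mathbf z_r\rangle\le-\frac{3\eta}{128}\le-m,\qquad\langle\mathbf w_t,\mathbf z_0\rangle\ge\frac{7\eta}{256}-2m\ge m.$$
Under these conditions, time $t$ is normal as well.

*The drift.* By induction, $x_t=\nu$ and $y_t=m+(Q-t)\nu$ for $1\le t\le Q$. Indeed, for $t<Q$ these identities make time $t$ normal and give both $\mathbf z_\pm$ margin at least $m$. The update is then $s\mathbf z_r$, which lowers $y_t$ by $\nu$. Hence $(h_Q,x_Q)=(0,\nu)$ is $1$-primed.

*The spike.* Suppose, for a contradiction, that $v_t\le m$ for all $Q\le t\le2Q$. We show by induction that on this interval the state is $1$-primed and $|x_t|\ge2^{t-Q}\nu$.

If this holds at time $t$, then $y_t\ge|x_t|$ and $|x_t|\le4m/3$, so $t$ is normal. Also $v_t\ge3\nu/4\ge\eta/(40000Q)$. By (11),
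$$J:=\tfrac14sNg(m-v_t)\ge4v_t.$$
The update gives $|x_{t+1}|\ge J-|x_t|$ and
$$h_{t+1}-h_t=\nu-4b^2J\in[-J/16,|x_t|].$$
Lemma 12 with $\sigma=1$ completes the induction.

Consequently $v_{2Q}\ge\frac34\,2^Qm/Q>m$, a contradiction. Thus $v_t>m$ for some $t\in[Q,2Q]$. At that time, $N\ge n/4$ points have negative margin. ∎

*Proof of Theorem 8.* The constants $C_1,C_2,C_3$ below depend only on $\phi$.

By the index assumption and symmetry, $\beta(\mu)=C_1\mu^{2-q}$ is a profile, and $m<\infty$. For $\eta\ge1$ we have $\sqrt B\le(m+1)\eta$. Hence (3) holds with $\theta\ge1/2$ once
$$T\ge6(m+1)\gamma^{-3}(C_1\eta)^{1/(2-q)}.$$
Theorem 4(i) gives the upper bound.

Integrating $\phi''$ gives $\phi'(\mu)+m\le C_2\mu^{q-1}$ on $(0,1/2]$. Equivalently,
$$g(m-v)\ge(v/C_2)^{1/(q-1)}\qquad(0<v\le m).$$
Therefore $g(m-v)\ge64v/\eta$ whenever $C_3\eta^{-(q-1)/(2-q)}\le v\le m$. For large $\eta$, Proposition 13 applies with
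$$Q=\big\lfloor\eta^{1/(2-q)}/(40000C_3)\big\rfloor.$$
It gives a time $t\in[Q,2Q]$ at which a quarter of the data is misclassified, so $L(\mathbf w_t)\ge\ell(0)/4$.

By Lemma 10, some time in $[Q/2,Q)$ has risk $O(\eta/Q)$, which tends to zero because $q>1$. The risk must therefore increase after time $Q/2$, and $\tau(\eta,\gamma)\ge Q/2$. ∎

## F Extension to multiclass classification

Consider $K$ classes with linear scores $\langle\mathbf w,\boldsymbol\psi_{ik}\rangle$ and labels $y_i\in[K]$. Put $\mathbf z_{ik}=\boldsymbol\psi_{iy_i}-\boldsymbol\psi_{ik}$. Assume that for a unit vector $\mathbf w_*$ and all $k\ne y_i$, we have $\|\mathbf z_{ik}\|\le1$ and $\langle\mathbf w_*,\mathbf z_{ik}\rangle\ge\gamma$.

For $0<q<2$, let $\Omega(\mathbf p)=(\sum_kp_k^q-1)/(q-1)$, read as $\sum_kp_k\ln p_k$ at $q=1$. With maxima taken over the probability simplex, define
$$L(\mathbf w)=\frac1n\sum_i\max_{\mathbf p}\Big\{-\sum_kp_k\langle\mathbf w,\mathbf z_{ik}\rangle-\Omega(\mathbf p)\Big\},\qquad\ell_K(z)=\max_{\mathbf p}\{-z(1-p_1)-\Omega(\mathbf p)\}.$$

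**Proposition 14.** *Theorem 4(i) holds for this risk, with $\rho$ defined from $\ell_K$ and*
$$\beta(\mu)=q^{-1}K^{(q-1)_+}\mu^{\min\{1,2-q\}}.$$

*Proof.* Let $\mathbf p_i$ be the maximizer for example $i$, and set $G=\frac1n\sum_i(1-p_{iy_i})$. Then $-\nabla L=\frac1n\sum_i\sum_{k\ne y_i}p_{ik}\mathbf z_{ik}$, so (4) holds. Also $L(z\mathbf w_*/\gamma)\le\ell_K(z)$ for $z\ge0$, and the minimizer defining $\rho$ is nonnegative because $\ell_K$ is nonincreasing. Lemmas 9 and 10 follow as before.

It remains to bound the Hessian. For scores $f_k$, the optimality conditions give $p_k=\chi(f_k-f_0)$, where $f_0$ is determined by $\sum_kp_k=1$. Here $\chi(u)=e^u$ if $q=1$. Otherwise $\chi(u)=((q-1)u/q)_+^{1/(q-1)}$, restricted to $u<0$ if $q<1$. Since $q<2$, the function $\chi$ is $C^1$, with $\chi'=\chi^{2-q}/q$.

By the implicit function theorem, $\mathbf p$ is a $C^1$ function of the scores, with Jacobian (cf. [10])
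$$\operatorname{diag}(\mathbf s)-\frac{\mathbf s\mathbf s^\top}{\sum_ks_k},\qquad s_k=\frac{p_k^{2-q}}q.$$
Its quadratic form at a vector $\mathbf v$ is
$$\min_{u\in\mathbb R}\sum_ks_k(v_k-u)^2\le\sum_{k\ne y_i}s_k(v_k-v_{y_i})^2.$$
The Hessian of the $i$-th loss therefore has norm at most $\sum_{k\ne y_i}s_k\le\beta(1-p_{iy_i})$. The last step uses $p_k^{2-q}\le p_k$ for $q\le1$ and concavity for $q>1$.

Jensen's inequality now gives $0\preceq\nabla^2L\preceq\beta(G)I$. This bound and (4) are all that Lemma 11 requires, so the proof of Theorem 4(i) applies. ∎

## G Omitted calculation for examples

The second derivatives are as follows, where $S=\mu^q+(1-\mu)^q$.

| Potential | $\phi''(\mu)$ |
|---|---|
| Shannon | $[\mu(1-\mu)]^{-1}$ |
| Semi-circle | $\frac12[\mu(1-\mu)]^{-3/2}$ |
| Tsallis | $q[\mu^{q-2}+(1-\mu)^{q-2}]$ |
| Rényi | $\frac qS[\mu^{q-2}+(1-\mu)^{q-2}]-\frac{q^2}{(q-1)S^2}[\mu^{q-1}-(1-\mu)^{q-1}]^2$ |

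For the Rényi potential with $q<2$, the second term is $O(1+\mu^{2q-2})=o(\mu^{q-2})$. At $q=2$, the whole expression equals $8\mu(1-\mu)/S^2$. This gives the indices and boundary curvatures stated in Section 4.

**Exponent and profile.** Let $\phi$ have index $q\in(0,2)$. By symmetry, $\beta(\mu)=C_1\mu^{\min\{1,2-q\}}$ is a profile for some $C_1$. For $0\le z<m$ and $\mu=g(z)$,
$$\ell(z)=\mu\phi'(\mu)-\phi(\mu)=\int_0^\mu u\,\phi''(u)\,du\asymp\mu^q.$$
Thus Theorem 4(ii) applies with $\alpha=1/q$. For fixed $n$, it gives $L(\mathbf w_T)=O(\lambda^{-q/(2-q)})$ for large $T$.

**Growth of $\rho$.** If $q>1$, then $\rho(1)\le\rho(\lambda)\le m^2$ for $\lambda\ge1$. If $q\le1$, let $M$ be the minimizer and $\mu=g(M)$, so that $\lambda\mu=2M=-2\phi'(\mu)$. As $\lambda\to\infty$:

- For $q=1$, we have $M\asymp\ln(1/\mu)$. Hence $M\asymp\ln\lambda$ and $\rho(\lambda)\asymp\lambda\mu+M^2\asymp\ln^2\lambda$.
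- For $q<1$, we have $M\asymp\mu^{q-1}$. Hence $\mu\asymp\lambda^{-1/(2-q)}$ and $\rho(\lambda)/\lambda\asymp\lambda^{-q/(2-q)}$.

Corollary 6 then gives the column of Table 1 for unrestricted $n$.

**Transition time for $q\le1$.** Since $\beta(\mu)=C_1\mu$, condition (3) holds with $\theta\ge1/2$ when $T\ge6C_1\sqrt B/\gamma^3$. We have $\sqrt B\le\eta+\gamma\sqrt{\ell(0)\eta T}$, so $T\ge C_4\eta/\gamma^4$ suffices for a constant $C_4$ depending only on $\phi$. Hence $\tau=O(\eta)$ for fixed $\gamma$.

Finally, take $\eta=\gamma^4T/C_4$ with $\gamma$ fixed. Then $\lambda\asymp T^2$ and $\sqrt B=O(T)$. Once $T$ exceeds a constant multiple of $n$, Theorem 4(ii) gives $L(\mathbf w_T)=O(T^{-2q/(2-q)})$.
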